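\documentclass[orivec,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newcommand{\sol}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\er}[1]{#1^{\circ}}
\newcommand{\np}{\ensuremath{\mathsf{NP}}}
\newcommand{\ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\ucq}{\ensuremath{\mathsf{UCQ}}}
\newcommand{\ucqino}{\ensuremath{\mathsf{UCQ}^{\neq,1}}}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\cu}{\mathsf{u}}
\newcommand{\cd}{\mathsf{d}}

\begin{document}

\title{A decidability dichotomy for chains of inference-based data exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Onet introduced the inference-based semantics for data exchange, together with
annotated bidirectional dependencies of density 1 as a language for it. For
one exchange in this language, solution existence and certain answers to
unions of conjunctive queries with one inequality per disjunct are polynomial,
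and solution checking is in \np. We determine how far these bounds extend to a
fixed chain of such exchanges. With two steps the certain answers can be
undecidable, and so can solution existence if safe egds are allowed. Solution
checking stays in \np\ for two steps and can be undecidable for three. One
dependency is enough to cause this. Its head may have any shape in which no
atom contains all the frontier variables, while every other head is a single
atom. Conversely, if every head has an atom containing its frontier, then the
three bounds hold at every length. We also obtain undecidability for fixed
chains of LAV dependencies. Finally, for connected heads and no egds, unions of
conjunctive queries and universal queries remain polynomial at every length.
\end{abstract}

\section{Introduction}\label{intro}

In data exchange, a set of dependencies describes how to fill a target
database from a source database, and a semantics says which target instances
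count as solutions. The target of one exchange is often the source of the
next, for instance when a schema evolves. Under the open-world (OWA) semantics
of \cite{FKMP} this causes no difficulty in data complexity. For any fixed
chain of mappings given by source-to-target tuple-generating dependencies
(s-t tgds), one can check a solution in \np\ and compute certain answers to
conjunctive queries in polynomial time~\cite{FKPT}.

Onet \cite{Onet} proposed the \emph{inference-based semantics} in order to
remove counter-intuitive certain answers. It asks that every target tuple be
produced by some dependency, and that the values chosen for existential
variables create no connection that is absent from the source. He also
introduced \emph{annotated bidirectional dependencies} (abds), and identified
\emph{annotation density}~1 as their tractable fragment. In this fragment, with
safe equality-generating dependencies (egds), solution existence is polynomial
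and solution checking is in \np. The solutions have a computable table
representation, and several classes of queries can be answered in polynomial
time \cite[Theorems 2--5, 8 and 10]{Onet}. All of these results concern a
single exchange.

To see what changes in a chain, take the introductory example of \cite{Onet},
in which projects are linked to their employees through cost centers:
\begin{equation}\label{running}
P(p,e)\;\leftrightarrow\;\exists c\;\rel{PC}(p,c)\wedge\rel{CE}(c,e).
\end{equation}
Suppose that a later exchange exports the list of cost centers, and that this
list has one entry. Then the target connects every project to every employee,
so $P$ must be a Cartesian product. If $P$ is given, this is easy to test.
Suppose instead that $P$ is a conjunctive query over the result of an earlier
exchange, which contains unknown values. Each missing pair now needs a witness
in that result. The witness may bring a new project or employee into $P$, and
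with it further missing pairs. The chain thus imposes a recursive condition,
although none of its mappings is recursive.

\medskip\noindent
{\bf Contributions}. We show that this recursion leads to undecidability, and
we characterize the head shapes for which it does. Call the head of an abd
\emph{guarded} if one of its atoms contains all the variables shared with the
body. The head of (\ref{running}) is not guarded. For fixed chains of density~1
we prove the following.
\begin{enumerate}
\item For \emph{every} unguarded head shape there are chains that use it once,
have only single-atom heads elsewhere, and make these problems undecidable:
solution checking (three steps, no egds), solution existence (two steps, safe
egds), and certain answers to a union of conjunctive queries with one
inequality per disjunct (two steps, no egds). For the head of (\ref{running}),
the query can be ``\emph{Are there two different cost centers?}''
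\item If all heads are guarded, then at every length the first problem is in
\np\ and the other two are polynomial. The first step never needs to be
guarded, and for solution checking neither does the last. Hence the lengths in
item~1 are the least possible.
\item The three problems are also undecidable, at the same lengths, for chains
in which every body is one atom and every head has at most two atoms.
\item For connected heads and no egds, unions of conjunctive queries and
universal queries can be answered in polynomial time at every length.
\end{enumerate}
The results hold for the ABD-semantics. They hold for the inference-based
semantics of s-t tgds when each head is connected and repeats no relation
symbol, as in~(\ref{running}).

\medskip\noindent
{\bf Organization}. Section~\ref{prelim} fixes the definitions and
Section~\ref{related} discusses earlier work. Section~\ref{chains} introduces
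chains and treats their solutions. Section~\ref{universal} draws the
consequences for universal representatives, and Section~\ref{query} deals with
queries. Appendix~\ref{flat} gives the construction shared by the lower bounds,
and Appendix~\ref{proofs} contains the proofs.

\section{Preliminaries}\label{prelim}

\noindent
{\bf Databases}. An instance is a finite set of facts over an infinite set of
constants, and $|I|$ is the number of facts in $I$. Dependencies and queries
contain no constants. A \emph{match} of a conjunction of atoms $\gamma$ in $I$
is an assignment $f$ with $f(\gamma)\subseteq I$. We use the same word for the
set of facts $f(\gamma)$.

\medskip\noindent
{\bf Schema mappings}. We follow \cite{Onet}. An \emph{annotated symbol} $R^j$
is a target relation symbol $R$ with an integer $j$. An \emph{abd} is a sentence
\[
\forall\bar x\;\big(\exists\bar y\;\alpha(\bar x,\bar y)\leftrightarrow
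\exists\bar z\;\beta(\bar x,\bar z)\big).
\]
Its \emph{body} $\alpha$ is a conjunction of source atoms, and its \emph{head}
$\beta$ is a conjunction of atoms over annotated symbols. The variables
$\bar x$, which occur on both sides, form the \emph{frontier}, and $\bar z$ are
the \emph{existential} variables. We usually omit the quantifiers. We write
$\alpha(I)$ and $\beta(A)$ for the sets of tuples $f(\bar x)$, where $f$ ranges
over the matches of $\alpha$ in $I$ and of $\beta$ in $A$, respectively. An abd
is \emph{LAV} if its body is one atom. A head is \emph{connected} if its atoms
form a connected graph when those sharing an existential variable are joined.
In particular, a single atom is connected.

An \emph{aegd} is an egd over annotated symbols. A position of an annotated
symbol is \emph{affected} if some head has an existential variable there. An
aegd is \emph{safe} if no variable that is repeated in its body occurs in an
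affected position. A \emph{mapping} $\Sigma$ is a finite set of abds and aegds.
It has \emph{density}~1 if no annotated symbol occurs twice in its heads, and
\emph{cardinality}~1 if no relation symbol occurs with two annotations. In the
latter case we omit the annotations.

An \emph{annotated instance} $A$ is an instance over the annotated symbols of
the heads, and $\er A$ is obtained from it by erasing the annotations. We call
$A$ a \emph{model} for $I$ if it satisfies the aegds and $\alpha(I)=\beta(A)$
for every abd. A model is \emph{minimal} if no proper subset of it is a model
for $I$.

\begin{definition}\label{support}
A \emph{strong support} of an annotated fact $t$ is a pair $(I',A')$ such that
$t\in A'$ and $A'$ is a minimal model for $I'$. A \emph{weak support} of $t$ is
a pair $(f(\alpha),f(\beta))$, for an abd and an assignment $f$ with
$t\in f(\beta)$. A \emph{strong (weak) solution} for $I$ is a model $A$ for $I$
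in which every fact has a strong (weak) support $(I',A')$ with $I'\subseteq I$
and $A'\subseteq A$.
\end{definition}

A minimal model for $I'$ is a union of head matches, one for each abd and each
tuple of $\alpha(I')$, because any such union inside it is again a model. So
its size is polynomial in $|I'|$, and every strong solution is a weak solution.

The \emph{ABD-semantics} \cite[Definition 8]{Onet} consists of the instances
$\er A$ for the strong solutions $A$.\footnote{We state explicitly that $A$ is a
model for the whole of $I$. In \cite{Onet} this requirement appears in the
explanation and the example that follow the definition.}
Weak solutions describe the \emph{inference-based semantics}
\cite[Definition 3]{Onet}. Indeed, consider target egds and s-t tgds
$\xi:\alpha\rightarrow\exists\bar z\,\beta$ in which each head is connected and
repeats no relation symbol. That definition then accepts $J$ if there are
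finite sets $\kappa(\xi)$ of assignments $f$ with $f(\alpha)\subseteq I$ such
that, for $J_\xi=\bigcup_{f\in\kappa(\xi)}f(\beta)$:
\begin{enumerate}
\item $J=\bigcup_\xi J_\xi$;
\item every match of $\alpha$ in $I$ extends to a member of $\kappa(\xi)$;
\item $\beta(J_\xi)\subseteq\alpha(I)$; and\footnote{In \cite{Onet} this is
required only of matches containing a ``weakly inferred'' tuple. If a connected
head has an existential variable, all its tuples are weakly inferred. Otherwise
it is a single atom and the condition is automatic. We read the variables
$\bar y$ existentially, as in an abd.}
\item $J$ satisfies the egds.
\end{enumerate}
Turn each tgd into an abd with an annotation of its own, and replace each egd
by all its annotated versions. This gives a mapping of density~1. Annotating
the sets $J_\xi$ gives a weak solution $A$ with $\er A=J$. Conversely, given a
weak solution $A$, take for $\kappa(\xi)$ all $f$ with $f(\alpha)\subseteq I$
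and $f(\beta)\subseteq A$.\footnote{We do not use the general translation of
\cite[Theorem 1]{Onet}, which can change the semantics if a head repeats a
symbol. The tgd $R(x,y)\rightarrow\exists z\,E(x,z),E(z,y)$ has no
inference-based solution for $\{R(a,b),R(b,a)\}$: the midpoint between $a$ and
$b$ must be $a$ or $b$, and this creates a loop. Its translation, with head
$E^1(x,z),E^2(z,y)$, has a solution.}

All results below hold both for strong and for weak solutions. The words
\emph{solution} and \emph{support} may be read in either sense, provided that
the same one is used throughout.

\medskip\noindent
{\bf Queries}. \ucq\ is the class of unions of conjunctive queries, and
\ucqino\ allows at most one inequality in each disjunct. A \emph{universal}
query has the form $\forall\bar y\,\theta(\bar x,\bar y)$, where $\theta$ is
quantifier-free and $\bar y$ ranges over the active domain. All complexity
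bounds refer to data complexity.

\section{On composition in data exchange}\label{related}

\subsection{OWA composition}
Fagin, Kolaitis, Popa and Tan \cite{FKPT} showed that a composition of any
number of s-t tgd mappings is defined by a second-order tgd. Membership in it
is in \np, and can be \np-complete for two steps. Arenas, Fagin and Nash
\cite{AFN} extended this theory to target egds and weakly acyclic target tgds.
Solution existence can be undecidable for a fixed mapping with target tgds that
are not weakly acyclic \cite{KPT}. Our chains have no target tgds.

\subsection{Closed-world semantics}
The closest earlier result is due to Libkin and Sirangelo \cite{LS}. They
classify the composition problem for mappings with open and closed attributes
by the number of open attributes, and one case of their trichotomy is
undecidable. Their dependencies may have arbitrary first-order bodies. Our
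bodies are conjunctive, and in Theorem~\ref{lav} they are single atoms. Our
classification is by the shape of the heads.

For one exchange, Hernich \cite{Hernich} proved undecidability of a fixed
non-monotone query under the GCWA$^*$-semantics. Our undecidable queries are
monotone, and for monotone queries his semantics agrees with OWA. Arenas,
Di\'eguez and P\'erez \cite{ADP} study solution existence and query answering
for one exchange under bidirectional constraints. Solution checking for a chain
is also an instance of reasoning with visible and hidden relations. Benedikt et
al.\ \cite{BBCPV} prove decidability of such reasoning for guarded-negation
theories, but the right-to-left half of (\ref{running}) lies outside that
fragment.

\subsection{Tilings and independence}
Implication of embedded multivalued dependencies is undecidable
\cite{Herrmann}. Li \cite{Li} proved the undecidability of conditional
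independence implication with one binary variable by a reduction from periodic
tiling. In both results the dependencies are part of the input. The proof of
Theorem~\ref{lav} borrows Li's description of a torus as the product of two
independent alternating cycles. It needs only nine fixed dependencies, because
the tiles are moved into the data.

\section{ABD chains}\label{chains}

\begin{definition}
A \emph{chain} of length $k$ is a sequence $M=(\Sigma_1,\ldots,\Sigma_k)$ of
mappings of density~1, where $\Sigma_i$ has source schema $\mathbf S_{i-1}$ and
target schema $\mathbf S_i$, and the schemas are pairwise disjoint. A
\emph{run} of $M$ on $I$ is a sequence $(A_1,\ldots,A_k)$ in which $A_i$ is a
solution for $\er{A_{i-1}}$ under $\Sigma_i$, where $\er{A_0}=I$. Its
\emph{result} is $\er{A_k}$. We write $\sol IM$ for the set of all results.
\end{definition}

Thus $M$ denotes the usual composition of its mappings.

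\begin{definition}
A head is \emph{guarded} if one of its atoms, called a \emph{guard}, contains
every frontier variable. Two heads have the same \emph{shape} if they differ
only in their annotated symbols and in the names of their frontier and
existential variables.
\end{definition}

\begin{example}
Let $z$ be the only existential variable. The head $G(x,y,z),L(z)$ is guarded,
although its atoms share $z$. The head of (\ref{running}) is unguarded. So is
$R(x_1,x_2,z),S(x_2,x_3,z),T(x_3,x_1,z)$, although every two of its variables
meet in an atom.
\end{example}

Guardedness says exactly that the choice of existential values can never
violate Condition~3 of the inference-based semantics.

\begin{proposition}\label{inert}
A head $\beta$ with pairwise distinct annotated symbols is guarded iff
$\beta\big(\bigcup_{f\in F}f(\beta)\big)=\{f(\bar x):f\in F\}$ for every finite
set $F$ of assignments.
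\end{proposition}

\subsection{Chain solutions}

The two solution problems of \cite{Onet} extend to a fixed chain $M$.
\begin{center}
\fbox{\begin{tabular}{ll}
{\sc Problem} & {\sc Sol-Existence}$(M)$\\
{\sc Input}: & An instance $I$ over $\mathbf S_0$.\\
{\sc Question}: & Is $\sol IM\neq\emptyset$?
\end{tabular}}

\medskip
\fbox{\begin{tabular}{ll}
{\sc Problem} & {\sc Sol-Check}$(M)$\\
{\sc Input}: & Instances $I$ over $\mathbf S_0$ and $K$ over $\mathbf S_k$.\\
{\sc Question}: & Is $K\in\sol IM$?
\end{tabular}}
\end{center}

For guarded heads, the one-step bounds hold at every length.

\begin{theorem}\label{upper}
Let $M=(\Sigma_1,\ldots,\Sigma_k)$ be a chain, possibly with aegds.
\begin{enumerate}
\item If all heads in $\Sigma_2,\ldots,\Sigma_{k-1}$ are guarded, then
{\sc Sol-Check}$(M)$ is in \np. In particular, this holds whenever $k\leq2$.
\item If all heads in $\Sigma_2,\ldots,\Sigma_k$ are guarded, then
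{\sc Sol-Existence}$(M)$ is in \ptime.
\end{enumerate}
\end{theorem}

Our main result is that no further head shape can be admitted, even once.

\begin{theorem}\label{lower}
Let $\beta$ be any unguarded head that repeats no relation symbol. There is a
chain $(\Sigma_1,\Sigma_2,\Sigma_3)$ of cardinality~1 and without aegds, in
which one abd of $\Sigma_2$ has head $\beta$ and every other head is a single
atom, such that:
\begin{enumerate}
\item {\sc Sol-Check}$(\Sigma_1,\Sigma_2,\Sigma_3)$ is undecidable, even for one
fixed instance $K$;
\item {\sc Sol-Existence}$(\Sigma_1,\Sigma_2\cup E)$ is undecidable for a fixed
set $E$ of safe aegds.
\end{enumerate}
\end{theorem}

The proof uses joins in the bodies of $\Sigma_2$. They can be avoided if we use
several unguarded heads.

\begin{theorem}\label{lav}
Conclusions 1 and 2 of Theorem~\ref{lower} also hold for a chain
$(\Sigma_1,\Sigma_2,\Sigma_3)$ of LAV abds of cardinality~1, in which every head
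is connected and has at most two atoms, and no atom repeats a variable.
\end{theorem}

\section{Universal Representatives}\label{universal}

Onet proposes to materialize the outcome of an exchange as a \emph{universal
representative}, a table that denotes exactly the set of solutions
\cite[Theorem 4]{Onet}. In the simplest case the table has only \emph{open}
nulls and no condition, and it denotes the finite non-empty unions of its
valuations.

The mappings $\Sigma_1$ of Theorems~\ref{lower} and~\ref{lav} only append
unknown values to the source tuples. Their solutions are represented by tables
of this simplest kind, in which every null occurs once. It is therefore
undecidable, given such a table, whether some instance that it denotes has a
solution under the fixed mapping $\Sigma_2\cup E$. A richer kind of table would
not help.

\begin{corollary}\label{norep}
Let $M$ be the three-step chain of Theorem~\ref{lower} or~\ref{lav}, with its
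instance $K$.
\begin{enumerate}
\item No algorithm computes from $I$ a representation of $\sol IM$ in a
formalism with decidable membership.
\item No computable function of $|I|$ bounds the size of a smallest run with
result $K$, over all $I$ that have such a run.
\end{enumerate}
\end{corollary}

\section{Query Answering}\label{query}

Let $Q$ be a query over the last schema of $M$.
\begin{center}
\fbox{\begin{tabular}{ll}
{\sc Problem} & {\sc Eval}$(M,Q)$\\
{\sc Input}: & An instance $I$ and a tuple $\bar t$ of constants of $I$.\\
{\sc Question}: & Is $\bar t\in Q(K)$ for every $K\in\sol IM$?
\end{tabular}}
\end{center}

For one step, this problem is polynomial for \ucq, for \ucqino\ and for
universal queries \cite[Theorems 5, 8 and 10]{Onet}. In a chain, \ucqino\ has
the same boundary as solution existence, and no aegds are needed to cross it.

\begin{theorem}\label{ineq}
\begin{enumerate}
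\item If all heads of a chain $M$ outside its first step are guarded, then
{\sc Eval}$(M,Q)$ is in \ptime\ for every $Q\in\ucqino$.
\item Let $M$ consist of the first two steps of a chain from
Theorem~\ref{lower} or~\ref{lav}, without aegds. Then {\sc Eval}$(M,Q)$ is
undecidable for a Boolean $Q\in\ucqino$.
\end{enumerate}
\end{theorem}

Together with Theorems~\ref{upper} and~\ref{lower}, this gives the dichotomy.

\begin{corollary}\label{dichotomy}
Let $\mathcal H$ be a set of head shapes that includes all single atoms.
Consider the chains with safe aegds whose heads have shapes in $\mathcal H$.
\begin{itemize}
\item If every shape in $\mathcal H$ is guarded, then for all these chains
{\sc Sol-Check} is in \np, and {\sc Sol-Existence} and {\sc Eval} for \ucqino\
are in \ptime.
\item Otherwise, each of the three problems is undecidable for one of these
chains.
\end{itemize}
\end{corollary}

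If we allow a larger annotation cardinality, the target schema of the
introductory example and one conjunctive query with one inequality suffice.

\begin{corollary}\label{centers}
There is a two-step chain $M$ without aegds, with last schema
$\{\rel{PC},\rel{CE}\}$, in which one abd has the head of (\ref{running}) and
all other heads are single atoms, such that {\sc Eval}$(M,Q)$ is undecidable for
\[
Q:=\exists p,p',c,c'\;\;\rel{PC}(p,c)\wedge\rel{PC}(p',c')\wedge c\neq c'.
\]
\end{corollary}

The other two query classes behave differently. The next theorem applies in
particular to the three-step chain of Theorem~\ref{lav}, whose solutions cannot
be recognized by any algorithm.

\begin{theorem}\label{survive}
Let $M$ be a chain without aegds in which all heads are connected. Then $M$ has
a run on every instance, and {\sc Eval}$(M,Q)$ is in \ptime\ for every
$Q\in\ucq$ and every universal query $Q$.
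\end{theorem}

Table~\ref{summary} collects the bounds. The undecidability results pass to
longer chains by appending steps that copy their source.

\begin{table}
\centering
\caption{Worst-case data complexity for chains with connected heads.
The one-step column is from \cite{Onet}.}\label{summary}
\begin{tabular}{l|l|c|c|c|c}\hline
Problem & aegds & 1 step & 2 steps & $\geq3$ steps & guarded, any length\\\hline
{\sc Sol-Check} & none or safe & \np & \np & undec. & \np\\
{\sc Sol-Existence} & safe & \ptime & undec. & undec. & \ptime\\
\ucqino & none or safe & \ptime & undec. & undec. & \ptime\\
\ucq, universal & none & \ptime & \ptime & \ptime & \ptime\\\hline
\end{tabular}
\end{table}

\section{Conclusions}

The inference-based semantics removes the anomaly behind example
(\ref{running}) by forbidding accidental matches of a head. We have shown that,
at density~1, every head shape that admits such a match also gives rise to
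undecidable chains. For all other shapes, the one-step bounds for solution
checking, solution existence and \ucqino\ hold at every length.

Our dichotomy allows arbitrary conjunctive bodies. For LAV chains we have
undecidability for certain two-atom heads, but no classification. In
particular, we do not know whether solution checking is decidable for all LAV
chains whose only unguarded shape is that of (\ref{running}).

\appendix

\section{Flat Models}\label{flat}

The lower bounds use three steps. The first guesses an instance, the second
decomposes some views of it, and the third forces these decompositions to be
lossless.

\medskip\noindent
1) The mapping $\Sigma_1$ is a \emph{padding}. For each source symbol $S$ it has
one abd $S(\bar x)\leftrightarrow\exists\bar z\,S'(\bar x,\bar z)$, where the
variables are distinct and $S'$ is a new symbol. If $\bar z$ is empty, the abd
copies $S$. The models for $I$ are the instances $J$ in which each $S'$ projects
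exactly onto $S^I$. Each model is a strong solution, since
$(\{S(\bar a)\},\{S'(\bar a,\bar b)\})$ is a strong support of
$S'(\bar a,\bar b)$.

\medskip\noindent
2) The mapping $\Sigma_2$ has density~1 and no aegds. Let $\beta$ be a head with
atoms $B_1,\ldots,B_m$, and let $\bar x_i$ be the frontier variables of $B_i$.
A relation $X$ over $\bar x$ is \emph{$\beta$-closed} if it contains every tuple
that, for each $i$, agrees on $\bar x_i$ with some tuple of $X$. This is a join
dependency, and it is trivial when $\beta$ is guarded. Fix a constant $0$.

\begin{lemma}\label{join}
Let $J$ be a source instance for $\Sigma_2$.
\begin{enumerate}
\item If $A$ is a model for $J$, and all matches in $A$ of the head of an abd
$\alpha\leftrightarrow\beta$ agree on $\bar z$, then $\alpha(J)$ is
$\beta$-closed.
\item Suppose that $\alpha(J)$ is $\beta$-closed for every abd. Let $A_J$ be the
union of the sets $\beta(\bar a,\bar0)$, over all abds and all
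$\bar a\in\alpha(J)$. Then $A_J$ is a strong solution for $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $\bar a$ agrees on each $\bar x_i$ with a tuple of
$\alpha(J)=\beta(A)$. Let $\bar c$ be the common value of $\bar z$ in the
matches. Then $B_i(\bar a,\bar c)\in A$ for every $i$, so
$\bar a\in\beta(A)=\alpha(J)$.

(2) By density~1, the facts of $A_J$ with the symbol of $B_i$ are the facts
$B_i(\bar a,\bar0)$ with $\bar a\in\alpha(J)$. So every match of $\beta$ sends
$\bar z$ to $\bar0$, and agrees on each $\bar x_i$ with a tuple of $\alpha(J)$.
By closedness, $\beta(A_J)=\alpha(J)$. Each frontier tuple has exactly one
match, and each fact lies in one of these matches. Thus $A_J$ is a minimal
model, and $(J,A_J)$ is a strong support of all its facts.\qed
\end{proof}

\noindent
3) Suppose that $\Sigma_2$ also has cardinality~1. Fix a set $\Pi$ of its target
positions that includes all affected positions. Call an instance \emph{flat} if
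each position in $\Pi$ holds at most one value. A flat model satisfies the
hypothesis of Lemma~\ref{join}(1) for every abd.

For each $\pi=(R,j)\in\Pi$, take disjoint tuples $\bar u,\bar v$ of distinct
variables and a new unary symbol $O_\pi$. Form the abd, the aegd and the query
\begin{gather*}
R(\bar u)\leftrightarrow O_\pi(u_j),\qquad
R(\bar u),R(\bar v)\rightarrow u_j=v_j,\\
\exists\bar u,\bar v\;\;R(\bar u)\wedge R(\bar v)\wedge u_j\neq v_j .
\end{gather*}
Let $\Sigma_3$ be the set of these abds, $E$ the set of these aegds, and $Q$ the
union of these queries. The aegds are safe, since their bodies repeat no
variable. Finally, fix an instance $K$ in which each $O_\pi$ is $\emptyset$ or
$\{0\}$.

\begin{lemma}\label{transfer}
Consider the following properties of an instance $I$.
\begin{itemize}
\item[(S)] Some model $J$ for $I$ under $\Sigma_1$ satisfies the hypothesis of
Lemma~\ref{join}(2), and each position $\pi\in\Pi$ of $A_J$ holds exactly the
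values in $O_\pi^K$.
\item[(F)] Some model $J$ for $I$ under $\Sigma_1$ has a flat model under
$\Sigma_2$.
\end{itemize}
Then (S) implies each of the following statements, and each of them implies (F):
\begin{enumerate}
\item $K\in\sol I{(\Sigma_1,\Sigma_2,\Sigma_3)}$;
\item $\sol I{(\Sigma_1,\Sigma_2\cup E)}\neq\emptyset$;
\item $Q$ is false in some member of $\sol I{(\Sigma_1,\Sigma_2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (S). Then $J$ and $A_J$ are strong solutions, and $A_J$ is flat. This
gives~3. All subsets of $A_J$ satisfy $E$, so $A_J$ remains a minimal model when
$E$ is added. This gives~2. The instance $K$ is the only model for $A_J$ under
$\Sigma_3$, so it is minimal and is a strong solution. This gives~1.
Conversely, in each of the three cases the second instance of the witnessing
run is a flat model.\qed
\end{proof}

\section{Proofs}\label{proofs}

\subsection*{Proof of Proposition~\ref{inert}}
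Suppose that $\beta$ has a guard. A match in the union sends the guard to the
same fact as some $f\in F$ does, so it agrees with $f$ on $\bar x$.

Suppose that $\beta$ is unguarded, and take constants $a\neq b$. Let $f_j$ send
$x_j$ to $b$, the other frontier variables to $a$, and $\bar z$ to $\bar0$.
Every atom omits some $x_j$, so $\beta(a,\ldots,a,\bar0)\subseteq
\bigcup_jf_j(\beta)$. But no $f_j(\bar x)$ equals $(a,\ldots,a)$.\qed

\subsection*{Proof of Theorem~\ref{upper} and Theorem~\ref{ineq}(1)}

Call $A$ a \emph{forward model} for $I$ if it satisfies the aegds and
$\alpha(I)\subseteq\beta(A)$ for every abd. Note that aegds are preserved under
subsets. We call the two components of a support its \emph{source part} and its
\emph{target part}. The next two lemmas concern a fixed mapping of density~1.

\begin{lemma}\label{prune}
Suppose that $A$ is a model for $I$, or that $A$ is a forward model for $I$ and
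all heads are guarded. Let $N$ be a union of target parts of supports
$(I',A')$ with $I'\subseteq I$ and $A'\subseteq A$. Then there is a solution $B$
for $I$ with $N\subseteq B\subseteq A$ and $|B|\leq|N|+\mathrm{poly}(|I|)$. If
$N=\emptyset$, then $B$ is a minimal model for $I$.
\end{lemma}

\begin{proof}
Let $B$ be minimal among the forward models for $I$ that lie between $N$ and
$A$. Choose in $B$ one head match for each abd and each tuple of $\alpha(I)$.
Together with $N$, these matches form a forward model, which must be $B$. This
gives the size bound. It also shows that every fact of $B$ lies in a head match
whose frontier tuple is in $\alpha(I)$. For the facts of $N$, this follows from
Definition~\ref{support} and the remark after it.

If $A$ is a model, then $\beta(B)\subseteq\beta(A)=\alpha(I)$. Otherwise,
consider any match of $\beta$ in $B$. The image of the guard lies in a head
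match of the kind just described. By density~1, this is a match of the same
head, and it sends the guard to the same fact. So the two matches have the same
frontier tuple. In both cases $B$ is a model.

The facts of $N$ have supports by assumption. Let $t\in B\setminus N$. Then
$B\setminus\{t\}$ is not a forward model, so $t$ belongs to every model for $I$
contained in $B$. In particular it belongs to a minimal one. Hence $t$ has a
strong support, and therefore also a weak one. If $N=\emptyset$, the same
argument shows that $B$ is minimal.\qed
\end{proof}

\begin{lemma}\label{small}
Let $(I',A')$ be a support of $t$. Then $t$ has a support $(I'',A')$ with
$I''\subseteq I'$ and $|I''|\leq\mathrm{poly}(|A'|)$. If all heads are guarded,
then $t$ has a support inside $(I',A')$ whose size is bounded by a constant.
\end{lemma}

\begin{proof}
Weak supports have constant size, so let the support be strong. For the first
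claim, keep in $I''$ one body match for each abd and each tuple of $\beta(A')$.
Then $\alpha(I'')=\alpha(I')$ for every abd, so $I''$ and $I'$ have the same
models.

For the second claim, minimality gives an abd and a tuple $\bar a\in\alpha(I')$
with $\bar a\notin\beta(A'\setminus\{t\})$. Let $I''\subseteq I'$ be one body
match for $\bar a$. Then $A'$ is a forward model for $I''$. By
Lemma~\ref{prune}, it contains a minimal model $A''$ for $I''$ of constant size.
Since $\bar a\in\beta(A'')$, we have $t\in A''$.\qed
\end{proof}

\noindent
\emph{Solution checking.} Given a sequence of annotated instances and a support
for each fact, one can verify in polynomial time that the sequence is a run.
Here minimality is tested by deleting one fact at a time, which suffices because
every instance between two models is a model. It remains to show that a run
$(A_1,\ldots,A_k)$ with result $K$ can be replaced by one of polynomial size.
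We have $|A_k|=O(|K|)$, so assume $k\geq2$.

We first go backwards. Choose $P_{k-1}\subseteq\er{A_{k-1}}$ containing a body
match for each abd of $\Sigma_k$ and each tuple of $\beta(A_k)$, and the source
part of a support of each fact of $A_k$. By Lemma~\ref{small}, $P_{k-1}$ can be
taken of polynomial size. Then do the following for $i=k-1,\ldots,1$. For each
fact of $P_i$, choose an annotated version in $A_i$ and a support of it inside
$(\er{A_{i-1}},A_i)$. Let $N_i$ be the union of the target parts, and $P_{i-1}$
the union of the source parts. For $i\geq2$ we choose supports of constant size,
by Lemma~\ref{small}. For $i=1$ every support has size polynomial in $|I|$. So
all these sets have polynomial size, and $P_i\subseteq\er{N_i}$.

We now go forwards. Since $A_1$ is a model for $I$, Lemma~\ref{prune} gives a
solution $B_1$ for $I$ with $N_1\subseteq B_1\subseteq A_1$. For $2\leq i<k$ we
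have $P_{i-1}\subseteq\er{B_{i-1}}\subseteq\er{A_{i-1}}$. So $A_i$ is a forward
model for $\er{B_{i-1}}$, and the lemma gives a solution $B_i$ for
$\er{B_{i-1}}$ with $N_i\subseteq B_i\subseteq A_i$. Finally,
$P_{k-1}\subseteq\er{B_{k-1}}\subseteq\er{A_{k-1}}$ implies that $A_k$ is a
solution for $\er{B_{k-1}}$. As $k$ is fixed, the run
$(B_1,\ldots,B_{k-1},A_k)$ has polynomial size.

\medskip\noindent
\emph{Existence and \ucqino.} We decide whether some run has a result in which
$Q(\bar t)$ is false. Existence is the case in which $Q$ is the empty union. We
use the following result of \cite{FKMP}. For a fixed set of s-t tgds, target
egds and weakly acyclic target tgds, the chase of $I$ takes polynomial time. It
fails if there is no OWA-solution. Otherwise it returns an OWA-solution $U$ that
has a homomorphism, fixing the constants of $I$, into every OWA-solution.

Take as target schema all annotated and plain symbols of
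$\mathbf S_1,\ldots,\mathbf S_k$. Take as dependencies the left-to-right halves
of all abds, the rules $R^j(\bar u)\rightarrow R(\bar u)$, and all aegds. As in
\cite{FKMP}, add an egd $\gamma\rightarrow u=v$ for each disjunct
$\gamma\wedge u\neq v$ of $Q(\bar t)$. To keep the dependencies fixed, $\bar t$
is supplied in an additional source relation that is copied to the target. The
tgds are non-recursive, and hence weakly acyclic. Let $U_i$ be the part of $U$
over the annotated symbols of step~$i$. We claim that the desired run exists iff
\begin{itemize}
\item the chase succeeds,
\item $U$ satisfies no inequality-free disjunct of $Q(\bar t)$, and
\item $U_1$ is a model for $I$ under $\Sigma_1$.
\end{itemize}
These conditions can be tested in polynomial time.

Suppose that they hold, and regard the nulls of $U$ as new constants. Applying
Lemma~\ref{prune} with $N=\emptyset$ to the steps in order gives a run
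$(B_1,\ldots,B_k)$ with $B_i\subseteq U_i$. The query $Q(\bar t)$ is monotone
and false in $U$, so it is false in $\er{B_k}$.

Conversely, let $(A_1,\ldots,A_k)$ be a run that falsifies $Q(\bar t)$. With the
instances $\er{A_i}$ and the copy of $\bar t$, it forms an OWA-solution. So the
chase succeeds, and there is a homomorphism $h$ from $U$ into this solution.
This gives the first two conditions. Let $\bar a\in\beta(U_1)$ for a head
$\beta$ of $\Sigma_1$. By density~1, the chase writes only constants of $I$ into
the positions that frontier variables occupy in $\beta$, and it never replaces a
constant. Thus $\bar a=h(\bar a)\in\beta(A_1)=\alpha(I)$, which gives the third
condition.\qed

\subsection*{Proof of Theorem~\ref{lower}}

A \emph{domino system} $(D,H,V)$ consists of a finite non-empty set $D$ and
relations $H,V\subseteq D^2$. It \emph{tiles a torus} if, for some $m,n\geq1$,
there is $\tau:\mathbb Z_m\times\mathbb Z_n\to D$ with
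\[
(\tau(a,b),\tau(a+1,b))\in H\quad\text{and}\quad(\tau(a,b),\tau(a,b+1))\in V
\]
for all $a,b$. It is undecidable whether a given domino system tiles a torus
\cite{GK}. By repeating a tiling, we may assume that $m=n$ and that $n$ is even.

Let $x_1,\ldots,x_r$ be the frontier of $\beta$. Since $\beta$ is unguarded,
$r\geq2$.

\medskip\noindent
\emph{The source instance.} Given $(D,H,V)$, let the set of \emph{colors} be the
disjoint union of $D$ and $\{\cu,\cd,2,\ldots,r+1\}$. In the instance $I$, the
unary relation $\rel{Col}$ holds all colors, and
\begin{gather*}
\rel{Tile}=D,\quad\rel{Hub}=\{\cu,\cd\},\quad
\rel{BadH}=D^2\setminus H,\quad\rel{BadV}=D^2\setminus V,\\
\rel{Pat}=\{(t,2,\ldots,r+1):t\in D\}\;\cup\;
\{(\bar c,\cu):\bar c\in\{\cu,\cd\}^r,\ \bar c\neq(\cu,\ldots,\cu)\}.
\end{gather*}
For each of $\cu$, $\cd$, $2$ and $r+1$, there is also a unary relation that
holds just this color. We may therefore write these four colors in bodies, as
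shorthand for variables restricted to the respective relations.

\medskip\noindent
\emph{The mappings.} The padding $\Sigma_1$ contains
$\rel{Col}(c)\leftrightarrow\exists x,w\;R(c,x,w)$ and copies the other
relations. We use the same names for the copies. Define the conjunctive queries
\begin{align*}
U(x)&:=\exists w\;R(\cu,x,w),\\
T(x,y,t)&:=\exists w\;\rel{Tile}(t)\wedge R(t,x,w)\wedge R(2,y,w),\\
S(y,y')&:=\exists w\;R(2,y,w)\wedge R(r+1,y',w),\\
\varphi(x_1,\ldots,x_r)&:=\exists\bar c,x_{r+1},w\;\;
\rel{Pat}(\bar c)\wedge\bigwedge_{i=1}^{r+1}R(c_i,x_i,w)\wedge U(x_{r+1}).
\end{align*}
With these abbreviations expanded, $\Sigma_2$ consists of
$\varphi(\bar x)\leftrightarrow\beta(\bar x,\bar z)$ and the four abds
\begin{align*}
\rel{Hub}(c),R(c,x,w)&\leftrightarrow Z_0(w),\\
\rel{Hub}(c),R(\cu,x,w),R(\cd,x,w)&\leftrightarrow Z_1(c),\\
\rel{Hub}(c),S(x,x'),T(x,y,t),T(x',y,t'),\rel{BadH}(t,t')&\leftrightarrow Z_2(c),\\
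\rel{Hub}(c),S(y,y'),T(x,y,t),T(x,y',t'),\rel{BadV}(t,t')&\leftrightarrow Z_3(c).
\end{align*}
Call their bodies $\psi_0,\ldots,\psi_3$. Let $\Pi$ consist of the affected
positions and the positions of $Z_0,\ldots,Z_3$. In $K$, let $O_\pi$ be empty
for the positions of $Z_1,Z_2,Z_3$, and $\{0\}$ for all others. Take $\Sigma_3$,
$E$ and $Q$ from Appendix~\ref{flat}. None of these objects depends on the
domino system. By Lemma~\ref{transfer}, it suffices to show that (F) implies a
tiling and that a tiling implies~(S).

\medskip\noindent
\emph{From (F) to a tiling.} Let $J$ witness (F). By flatness and
Lemma~\ref{join}(1),
\begin{equation}\label{dagger}
\varphi(J)\text{ is $\beta$-closed, and }|\psi_i(J)|\leq1\text{ for }i=0,\ldots,3.
\end{equation}
Every color occurs in $R$. As $|\psi_0(J)|\leq1$, all $R$-facts of color $\cu$
or $\cd$ have the same third component $h$. So $U(J)=\{a:R(\cu,a,h)\in J\}$, this
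set is non-empty, and $R(\cd,\star,h)\in J$ for some $\star$. A match of
$\psi_1$, $\psi_2$ or $\psi_3$ would put both $\cu$ and $\cd$ into its answer,
so these bodies have no match. In particular, no element of $U(J)$ is the second
component of a fact of color $\cd$.

Let $\bar a\in U(J)^r$. If we replace any one coordinate of $\bar a$ by $\star$,
we get a tuple of $\varphi(J)$: take $w=h$, the pattern that has $\cd$ in just
this coordinate, and any element of $U(J)$ for $x_{r+1}$. Every atom of $\beta$
omits some frontier variable, so $\bar a$ agrees with one of these tuples on the
frontier variables of that atom. By closedness, $\bar a\in\varphi(J)$.

The pattern that witnesses $\bar a$ cannot contain $\cd$. So it is
$(t,2,\ldots,r+1)$ for some $t\in D$. Hence $T(a_1,a_2,t)$ holds, and
$S(a_2,a')$ holds for some $a'\in U(J)$. As $\bar a$ was arbitrary, every pair
from $U(J)$ has a tile, and every element of $U(J)$ has an $S$-successor in
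$U(J)$. The finite set $U(J)$ therefore contains an $S$-cycle
$(e_a)_{a\in\mathbb Z_n}$. Let $\tau(a,b)$ be any $t$ with $T(e_a,e_b,t)$. Since
$\psi_2$ and $\psi_3$ have no match, $\tau$ is a tiling.

\medskip\noindent
\emph{From a tiling to (S).} Let $\tau$ tile $\mathbb Z_n\times\mathbb Z_n$.
Take distinct new constants $\star$, $w_\star$, $e_a$ for $a\in\mathbb Z_n$, and
$w_{\bar a}$ for $\bar a\in\mathbb Z_n^r$, all different from $0$. Let $J$
contain the copied relations, the facts
\[
R(\cu,e_a,0)\ \ (a\in\mathbb Z_n),\qquad R(\cd,\star,0),\qquad
R(t,\star,w_\star)\ \ (t\in D),
\]
and, for each $\bar a\in\mathbb Z_n^r$, the facts
\[
R(\tau(a_1,a_2),e_{a_1},w_{\bar a}),\quad
R(i,e_{a_i},w_{\bar a})\ \ (2\leq i\leq r),\quad
R(r+1,e_{a_2+1},w_{\bar a}).
\]
All colors occur, so $J$ is a model for $I$. We have
$U(J)=\{e_a:a\in\mathbb Z_n\}$. In $\varphi$, the choice $w=w_{\bar a}$ yields
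exactly the tuple $(e_{a_1},\ldots,e_{a_r})$. The choice $w=0$ yields exactly
the tuples over $U(J)\cup\{\star\}$ that contain $\star$, and $w=w_\star$ yields
nothing. So $\varphi(J)=(U(J)\cup\{\star\})^r$, which is non-empty and
$\beta$-closed.

Moreover, $T(J)$ consists of the triples $(e_a,e_b,\tau(a,b))$, and $S(J)$ of
the pairs $(e_a,e_{a+1})$. Hence $\psi_0(J)=\{0\}$ and
$\psi_1(J)=\psi_2(J)=\psi_3(J)=\emptyset$. This proves~(S).\qed

\subsection*{Proof of Theorem~\ref{lav}}

The padding $\Sigma_1$ is the single abd
\[
W(c,d,\bar t,\bar t')\leftrightarrow\exists x_0,x_1,y_0,y_1\;
R(c,d,\bar t,\bar t',x_0,x_1,y_0,y_1),
\]
where $\bar t=(t_{ij})_{i,j\in\{0,1\}}$ and $\bar t'=(t'_{ij})_{i,j\in\{0,1\}}$.
We name the fourteen columns of $R$ after these variables. For disjoint lists of
columns $X,Y,Z$, let $X\perp Y\mid Z$ denote the abd
\[
R(c,d,\bar t,\bar t',x_0,x_1,y_0,y_1)\leftrightarrow
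\exists z\;P(X,Z,z),P'(Y,Z,z),
\]
with new symbols $P,P'$. We omit $Z$ when it is empty. For this abd, closedness
means the following: for any two rows of $R$ that agree on $Z$, some row agrees
with the first on $X,Z$ and with the second on $Y,Z$. The mapping $\Sigma_2$
consists of the nine abds
\[
x_i\perp c,\qquad y_j\perp d,\qquad c,x_0,x_1\perp d,y_0,y_1,\qquad
t_{ij}\perp t'_{ij}\mid x_i,y_j,
\]
where $i,j\in\{0,1\}$. We call the third of these forms the \emph{product abd}.
Let $\Pi$ be the set of affected positions, let every $O_\pi$ be $\{0\}$ in $K$,
and take $\Sigma_3$, $E$ and $Q$ from Appendix~\ref{flat}.

A \emph{window} of $(D,H,V)$ is a tuple $(c,d,\bar t,\bar t)$ with
$c,d\in\{0,1\}$ and $\bar t\in D^4$ such that
\[
(t_{c,j},t_{1-c,j})\in H\quad\text{and}\quad(t_{i,d},t_{i,1-d})\in V
\qquad\text{for all }i,j\in\{0,1\}.
\]
A \emph{candidate} is an instance in which $W$ is a set of windows, and both $0$
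and $1$ occur in each of the columns $c$ and $d$. A domino system has finitely
many candidates, and they can be listed. We show that (F) for any candidate
implies a tiling, and that a tiling implies (S) for some candidate. An algorithm
for any of the three statements of Lemma~\ref{transfer}, run on all candidates,
would then decide whether the system tiles a torus.

\medskip\noindent
\emph{From (F) to a tiling.} Let $R$ be the relation that witnesses (F). Its
rows extend windows, and by Lemma~\ref{join}(1) it satisfies the nine closedness
conditions.

Define a directed graph whose nodes are the pairs $(i,a)$ such that $a$ occurs
in column $x_i$. A row $\rho$ with $\rho[c]=i$ induces an edge from
$(i,\rho[x_i])$ to $(1-i,\rho[x_{1-i}])$. The value $i$ occurs in column $c$, so
$x_i\perp c$ gives every node $(i,a)$ an outgoing edge. The graph is finite and
non-empty, so it has a cycle $(p_a)_{a\in\mathbb Z_m}$. In the same way, the
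columns $d,y_0,y_1$ define a second graph with a cycle
$(q_b)_{b\in\mathbb Z_n}$.

Let $p=(i,a)$ and $q=(j,b)$ be nodes of the two graphs. By the product abd, some
row has $x_i=a$ and $y_j=b$. Any two such rows have the same value of $t_{ij}$.
Indeed, $t_{ij}\perp t'_{ij}\mid x_i,y_j$ gives a row with the $t_{ij}$ of the
first and the $t'_{ij}$ of the second, and these two columns are equal in every
row. Call this value $\theta(p,q)$.

For edges $p\to p'$ and $q\to q'$, the product abd gives one row that induces
both. If its window is $(c,d,\bar t,\bar t)$, then
\[
\theta(p,q)=t_{c,d},\qquad\theta(p',q)=t_{1-c,d},\qquad\theta(p,q')=t_{c,1-d}.
\]
By the definition of a window, $\tau(a,b):=\theta(p_a,q_b)$ is a tiling.

\medskip\noindent
\emph{From a tiling to (S).} Let $\tau$ tile $\mathbb Z_n\times\mathbb Z_n$,
with $n$ even. For $a\in\mathbb Z_n$, let $s_0(a)$ and $s_1(a)$ be the even and
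the odd element of $\{a,a+1\}$. For each $(a,b)\in\mathbb Z_n^2$, put into $R$
the row with
\[
c=a\bmod2,\quad d=b\bmod2,\quad x_i=s_i(a),\quad y_j=s_j(b),\quad
t_{ij}=t'_{ij}=\tau(x_i,y_j).
\]
In this row $x_c=a$, $x_{1-c}=a+1$, $y_d=b$ and $y_{1-d}=b+1$. So the projection
of $R$ onto its first ten columns is a candidate, and $R$ is a model for it.

A value $v$ in column $x_i$ equals both $s_i(v)$ and $s_i(v-1)$, so it occurs
with both values of $c$. This gives closedness for $x_i\perp c$, and the case of
$y_j\perp d$ is symmetric. Closedness holds for the product abd because $a$ and
$b$ vary independently. It holds for the last four abds because $x_i$ and $y_j$
determine $t_{ij}$ and $t'_{ij}$. As $R$ is non-empty, every affected position of
$A_J$ holds exactly the value $0$. This proves~(S).\qed

\subsection*{Proof of Theorem~\ref{ineq}(2) and of the corollaries}

The last two proofs apply to all three statements of Lemma~\ref{transfer}, and
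the third statement gives Theorem~\ref{ineq}(2). If either part of
Corollary~\ref{norep} failed, we could decide whether $K\in\sol IM$, by a
membership test or by trying all runs up to the given size.
Corollary~\ref{dichotomy} follows from Theorems~\ref{upper}, \ref{lower}
and~\ref{ineq}, since every shape has a representative that repeats no relation
symbol.

For Corollary~\ref{centers}, take the construction of Theorem~\ref{lower} for
the head $\rel{PC}^1(x_1,z),\rel{CE}^1(z,x_2)$. Replace each head $Z_i(v)$ by
$\exists p\,\rel{PC}^{i+2}(p,v)$. The density is still~1. Suppose that a run
$(J,A)$ falsifies $Q$. Then all $\rel{PC}$-facts of $A$ have the same second
component, whatever their annotation. With Lemma~\ref{join}(1) this gives
(\ref{dagger}), and hence a tiling. Conversely, for the instance $J$ built from
a tiling, $(J,A_J)$ is a run by Lemma~\ref{join}(2). All its $\rel{PC}$-facts
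have second component $0$, so it falsifies $Q$.\qed

\subsection*{Proof of Theorem~\ref{survive}}

A \emph{seed} is a sequence $(N_1,\ldots,N_k)$ of annotated instances, one for
each step. Its \emph{completion} $(B_1,\ldots,B_k)$ is defined as follows,
starting from $\er{B_0}=I$. To obtain $B_i$, add to $N_i$ a \emph{fresh match}
$\beta(\bar a,\bar n)$ for each abd of $\Sigma_i$ and each
$\bar a\in\alpha(\er{B_{i-1}})$. Here $\bar n$ consists of distinct constants
that occur neither in $I$, nor in the seed, nor in an earlier fresh match. The
seed is \emph{good} if, for each $i$, the set $N_i$ is a union of head matches
and $\beta(N_i)\subseteq\alpha(\er{B_{i-1}})$ for each abd of $\Sigma_i$. The
completion can be computed, and goodness can be tested, in polynomial time.

\begin{lemma}\label{seed}
\begin{enumerate}
\item The completion of a good seed is a run that consists of strong solutions.
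\item Let $(A_1,\ldots,A_k)$ be a run with $N_i\subseteq A_i$ for all $i$, and
choose the new constants outside this run. Then there is a map $h$ that moves
only new constants and satisfies $h(B_i)\subseteq A_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A match of $\beta$ in $B_i$ that shares a fact with a fresh match is equal
to it. Indeed, by density~1 the two agree on the variables of one atom. An atom
that shares an existential variable with this one is then sent to a fact
containing one of the new constants of the fresh match. In $B_i$, only the facts
of that fresh match contain this constant. So the two matches agree on the
second atom as well, and by connectedness they agree everywhere.

Every match in $B_i$ is therefore fresh or contained in $N_i$. By goodness,
$B_i$ is a model for $\er{B_{i-1}}$. Each fact $t\in B_i$ lies in some head
match $\mu$. Take $\mu$ together with the fresh matches for all other pairs of
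an abd and a frontier tuple. By the previous paragraph and density~1, their
union contains no further match. It has exactly one match for each such pair,
so it is a minimal model for $\er{B_{i-1}}$. Thus $t$ has a strong support.

(2) We extend $h$ step by step. If $\bar a\in\alpha(\er{B_{i-1}})$, then
$h(\bar a)\in\alpha(\er{A_{i-1}})=\beta(A_i)$. Send the new constants of the
fresh match for $\bar a$ to the existential values of a match for $h(\bar a)$ in
$A_i$.\qed
\end{proof}

The empty seed is good, so a run exists. By Lemma~\ref{seed}(2), its result maps
into every result by a homomorphism that fixes the constants of $I$. Hence
$\bar t$ is a certain answer to $Q\in\ucq$ iff it is an answer in this one
result.

Now let $Q(\bar x)=\forall\bar y\,\theta(\bar x,\bar y)$. Suppose that a run
$(A_1,\ldots,A_k)$ has a result in which $\theta(\bar t,\bar b)$ is false, for
some $\bar b$ from its active domain. Let $C$ be the set of entries of $\bar t$
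and $\bar b$. Let $P_k$ consist of all facts of $\er{A_k}$ over $C$, together
with one fact of $\er{A_k}$ for each element of $C$ that occurs there. Do the
following for $i=k,\ldots,1$. For each fact of $P_i$, choose a head match in
$A_i$ that contains an annotated version of it, and let $N_i$ be the union of
these matches. For each abd of $\Sigma_i$ and each tuple of $\beta(N_i)$, choose
a body match in $\er{A_{i-1}}$, and let $P_{i-1}$ be their union.

The total size of this seed is bounded by a constant $s$ that depends only on
$M$ and $Q$. The seed is good, because $P_0\subseteq I$ and
$P_i\subseteq\er{N_i}$. The result $\er{B_k}$ of its completion contains $P_k$.
By Lemma~\ref{seed}(2), each of its facts over $C$ belongs to $\er{A_k}$. So the
two results have the same facts over $C$, and $\bar b$ lies in the active domain
of both. Hence $Q(\bar t)$ is false in $\er{B_k}$.

It follows that $\bar t$ is not a certain answer iff the completion of some good
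seed of size at most $s$ falsifies $Q(\bar t)$. Up to renaming of the constants
outside $I$, there are polynomially many such seeds, and we can test them
all.\qed

\end{document}
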